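# From dense to local: the last layers of constant-width perceptron networks that store many random patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

**We study fully connected feed-forward networks of sign perceptrons, of width $N$ in every layer, that reproduce $M=\alpha N$ uniformly random $N$-bit outputs. We take $N\to\infty$ at large fixed $\alpha$ and ask how many of its $N$ inputs a perceptron really uses. With high probability, at every depth and in every solution, each of the last $c\alpha/\ln\alpha$ layers is local: on the training data it agrees, up to a fraction $\delta$ of errors, with a perceptron layer of fan-in and fan-out at most $K$. The constants $c$ and $K$ depend only on $\delta$. The cause is a rigidity theorem: a square threshold layer whose output has nearly maximal entropy is close, under its input distribution, to a layer of bounded degree. For independent random inputs we also prove that the order $\alpha/\ln\alpha$ is optimal for $\delta\le1/3$, and that the storage capacity at depth $L$ is $(1+o(1))L\log_2L$ as $L\to\infty$.**

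## 1 Introduction

Gardner's program [3] describes a learning machine through the set of all weights compatible with the training data. Yoshino [1] applied it to a network of $L$ globally coupled layers of $N$ sign perceptrons, with $M=\alpha N$ random patterns imposed on both ends. Using replicas and a tree approximation, he predicted glassy regions of thickness $\ln\alpha$ at the two boundaries, a liquid between them, and a storage capacity exponential in $L$. He later noted that the approximation is not justified for global coupling, and turned to networks whose fan-in is large but much smaller than $N$ [2]. Here we stay with the original model.

In this theory the field on a perceptron is a Gaussian sum of many weak contributions. Nothing in the definition of a solution requires that. We therefore ask: *how many of its inputs does a perceptron in a solution really use, and how does the answer depend on its position in the network?*

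Our starting point is that random outputs have the largest possible entropy, $MN\ln2$, while the choice of one layer of weights supplies at most $N^2\ln(e\alpha)$. Near the output the network can thus afford to lose almost no information. This leads to a question about one layer: when can $x\mapsto{\rm sgn}(Wx)$ be nearly onto the cube $\{\pm1\}^N$?

For random $W$ this is the Ising perceptron problem. With independent entries its capacity is strictly below one [5, 6], and much finer results are known [7, 8]. For random orthogonal patterns a replica calculation gives about $0.94$ [9]. We need a statement for *every* matrix, since the weights are adapted to the data. The junta theorems of Friedgut [10] and Austin [11] have the kind of conclusion we want. They assume bounded sensitivity, however, and a perceptron can have average sensitivity of order $\sqrt N$.

The main result of this paper is that nearly maximal output entropy alone forces a threshold layer to be close to one of bounded degree (Theorem 1). The obstruction for dense layers is the Onsager reaction term familiar from spin glasses [17]. It follows that, for large $\alpha$, every solution ends in a local region of thickness at least of order $\alpha/\ln\alpha$ (Theorem 2). We know of no earlier result of this kind.

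To show that solutions exist and that this thickness is the right one, we also find the capacity at large depth (Theorem 3 and Corollary 4). The upper bound is the classical counting argument [4, 12], which already excludes exponential growth. Earlier lower bounds for deep threshold networks treat a single output, up to constant or logarithmic factors [13, 15, 16], or count computable functions up to a constant in the exponent [14]. We attain the counting bound with leading constant one, although the output is as wide as the network and leaves no spare neuron.

Sec. 2 defines the model. Sec. 3 states the results and derives the structure of the last layers from Theorem 1, and sec. 4 discusses what remains open. Appendix A proves Theorem 1, and appendix B constructs solutions.

## 2 Model

### 2.1 Multi-layer feed-forward network

The state of layer $l=0,\dots,L$ is a matrix ${\bf S}_l\in\{\pm1\}^{M\times N}$, with one row $S_l^\mu$ for each pattern. The states obey

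$$S^\mu_{l,i}={\rm sgn}\Big(\frac1{\sqrt N}\sum_{j=1}^NJ_{l,i}^j\,S^\mu_{l-1,j}\Big),\qquad \sum_j(J_{l,i}^j)^2=N. \tag{1}$$

The entries of ${\bf S}_0$ and ${\bf S}_L$ are independent uniform signs. A *solution* is a choice of weights that maps ${\bf S}_0$ to ${\bf S}_L$ with no vanishing field. Solutions form an open set, so one exists exactly when the Gardner volume is positive. Rescaling a weight vector does not affect (1), and we ignore the normalization from now on.

We use Cover's bound [4]: $p$ affine functions on $\mathbb R^d$, with $p\ge d\ge1$, have at most $(ep/d)^d$ patterns of positivity. For $\alpha\ge1$ it gives

$$\#\{{\bf S}_l\text{ reachable from a given }{\bf S}_{l-1}\}\le(e\alpha)^{N^2}. \tag{2}$$

### 2.2 Local layers

A matrix is *$K$-sparse* if each row and each column has at most $K$ nonzero entries. Layer $l$, or the pair $({\bf S}_{l-1},{\bf S}_l)$, is *$(\delta,K)$-local* if some $K$-sparse matrix $A$ satisfies

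$$S^\mu_{l,i}\,(AS^\mu_{l-1})_i>0\quad\text{for all but at most }\delta MN\text{ pairs }(\mu,i).$$

The matrix $W=2I-{\bf 11}^{\sf T}$ explains the form of this definition.

- For $N=3$, the map ${\rm sgn}(Wx)$ exchanges $\pm(1,1,1)$ and fixes the other six points. A lossless layer therefore need not be a signed permutation, and $K>1$ must be allowed.
- For even $N$, the same map is the identity on $\{\sum_jx_j=0\}$, a set of entropy $N\ln2-O(\ln N)$. Yet all its weights have modulus one. Locality must therefore refer to the activities, and not to the sizes of the weights.

## 3 The output boundary

We write $H$ for entropy in nats and $\mathfrak h$ for the binary entropy function.

### 3.1 A single layer

**Theorem 1.** *For every $\delta>0$ there are $\varepsilon>0$ and $K$ with the following property. Let $W$ be any real $N\times N$ matrix, and let $x$ be any random element of $\{\pm1\}^N$ such that almost surely no coordinate of $Wx$ vanishes. Put $y={\rm sgn}(Wx)$. If $H(y)\ge N\ln2-\varepsilon N$, then some $K$-sparse matrix $A$ satisfies*

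$$\frac1N\sum_i\mathbb P\big(y_i(Ax)_i\le0\big)\le\delta .$$

In particular, every bijection of the cube of the form ${\rm sgn}(Wx)$ is close, under the uniform distribution, to a threshold map of bounded degree.

The proof is in appendix A. Its mechanism is easiest to see for an orthogonal $W$ with small entries. Consider the back-projected field $v_j=\sum_iW_{ij}y_i$. If $y$ is nearly uniform, then $v_j$ is nearly Gaussian. But each $y_i$ responds weakly to $x_j$, and after smoothing these responses add up to a constant $\lambda>0$. Hence $v_j\approx\lambda x_j+v_j'$ with $v_j'$ independent of $x_j$. The characteristic function of such a variable vanishes at $\pi/(2\lambda)$, while that of a Gaussian never vanishes.

### 3.2 The last layers

**Theorem 2.** *For every $\delta\in(0,1)$ there are $K$, $c>0$ and $\alpha_0$ such that the following holds for $\alpha\ge\alpha_0$ and large $N$, with probability at least $1-e^{-cMN}$ over ${\bf S}_L$. For every depth $L$, every input ${\bf S}_0$ and every solution, each layer $l\ge1$ with $L-l\le c\alpha/\ln\alpha$ is $(\delta,K)$-local.*

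*Proof.* Take $\varepsilon\le1$ and $K$ from Theorem 1 with $\delta/4$ in place of $\delta$, and set $\gamma=\delta\varepsilon/32$. Let $\mathcal N$ be the set of matrices ${\bf S}'$ that can be produced in one layer from some ${\bf S}$ such that $({\bf S},{\bf S}')$ is not $(\delta,K)$-local. We claim that

$$|\mathcal N|\le2^{MN}e^{-\gamma MN}. \tag{3}$$

Suppose not. Draw ${\bf S}'$ uniformly from $\mathcal N$, choose such an ${\bf S}$, and apply one uniform random permutation to the rows of both. Then ${\bf S}'$ is still uniform on $\mathcal N$, and the pairs of rows $(x^\mu,y^\mu)$ are exchangeable.

Let $Z$ consist of the first $m=\lceil\gamma M\rceil$ pairs, and let $(x,y)$ be the next pair. Since $H(Z)\le2mN\ln2\le2\gamma MN$, subadditivity gives

$$H(y\mid Z)\ge H({\bf S}'\mid Z)/M\ge N\ln2-3\gamma N .$$

We now learn the layer from $Z$, using the leave-one-out bound for support vectors [18]. Let $w_i$ be the shortest vector with $y_i^\mu\,w_i\cdot x^\mu\ge1$ for $\mu\le m$. The corresponding minimizer for $m+1$ constraints is a nonnegative combination of at most $N$ active constraint vectors, and deleting any other constraint leaves it unchanged. By exchangeability,

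$$\mathbb P(y_i\,w_i\cdot x<1)\le\frac N{m+1}\le\frac1{\gamma\alpha}.$$

Perturb $w_i$ so that it has no zero on the cube and keeps all its nonzero signs there. Put $\hat y_i={\rm sgn}(w_i\cdot x)$. For large $\alpha$,

$$H(\hat y\mid Z)\ge H(y\mid Z)-N\,\mathfrak h\big(1/(\gamma\alpha)\big)\ge N\ln2-4\gamma N .$$

By Markov's inequality, Theorem 1 applies to the conditional law of $(x,\hat y)$ given $Z$, except with probability $4\gamma/\varepsilon=\delta/8$. It gives a $K$-sparse matrix $A(Z)$. In the exceptional case put $A(Z)=0$. The expected fraction of all pairs $(\mu,i)$ on which $A(Z)$ fails is at most

$$\frac mM+\frac1{\gamma\alpha}+\frac\delta8+\frac\delta4<\delta .$$

So some realization of $({\bf S},{\bf S}')$ is local. This contradiction proves (3).

If a layer with $L-l\le k$ is not local, then ${\bf S}_L$ is reachable from $\mathcal N$ in exactly $k$ layers, after padding with identity layers. By (2) and (3), this has probability at most $e^{-\gamma MN}(e\alpha)^{kN^2}$. Take $c=\gamma/4$ and $k=\lfloor c\alpha/\ln\alpha\rfloor$. ∎

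Thus, if the last layer is required not to be $(\delta,K)$-local, the storage capacity is at most $\alpha_0(\delta)$, *however deep the network is*.

### 3.3 Storage capacity

**Theorem 3.** *(a) If $\alpha\ge1$ and $L\log_2(e\alpha)<\alpha$, the probability that a solution exists tends to $0$ as $N\to\infty$.*

*(b) Let $\kappa\in(0,1]$ and $\varepsilon>0$, let $\alpha\ge\alpha_1(\kappa,\varepsilon)$, and let $L\ge(1+\varepsilon)\alpha/(\kappa\log_2\alpha)$. With probability tending to $1$, there is a solution whose first layer reads only the first $\lfloor\kappa N\rfloor$ input spins.*

Part (a) is immediate from (2), and part (b) is proved in appendix B. Taking $\kappa=1$, the lower and upper thresholds for satisfiability are both

$$\alpha_{\rm j}(L)=(1+o(1))\,L\log_2L\qquad(L\to\infty).$$

For example, at $L=20$ part (a) excludes solutions for $\alpha\ge179$. The tree approximation in [1] still finds a liquid center there at $\alpha=4000$.

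### 3.4 Thickness of the local region

**Corollary 4.** *Let $\alpha$ be large and $L_1=\lceil5\alpha/\log_2\alpha\rceil$. Fix $L>L_1$ and $K$. With probability tending to $1$, there is a solution in which no layer $l\le L-L_1$ is $(1/3,K)$-local.*

*Proof.* In the first $L-L_1$ layers, let the first $\lfloor N/4\rfloor$ perceptrons copy their inputs. Give all other perceptrons fixed $\pm1$ weights on the copied spins, omitting one spin if needed to make their number odd. Choose all these weight vectors with pairwise inner products $o(N)$, as a random choice does with high probability.

By the multivariate central limit theorem, the output of each such perceptron is asymptotically independent of any $K$ spins of the previous layer, uniformly in the choice of these spins. Every Boolean function of $K$ spins therefore mispredicts it with probability $1/2-o(1)$. The patterns are independent and there are $O(N^{K+1})$ cases. By Hoeffding's inequality, all the empirical error rates are $1/2-o(1)$ with high probability.

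In each of these layers, any $K$-sparse matrix thus fails on a fraction at least $3/8-o(1)$ of the pairs. Complete the network by Theorem 3(b) with $\kappa=1/4$. ∎

For $\delta\le1/3$, the region that is local in *every* solution therefore has thickness of order exactly $\alpha/\ln\alpha$. In a deep network no such region is forced at the input.

## 4 Conclusion and outlook

### 4.1 Conclusion

At large load, random outputs force a globally coupled network to act as a sparsely wired one near its output. At the minimal depth $(1+o(1))\alpha/\log_2\alpha$, this region occupies a positive fraction of the network. It is much thicker than the glassy region predicted in [1], and it distinguishes the two boundaries.

The results have three limitations.

- Theorem 1 is proved by compactness, so we obtain no explicit values of $K$, $c$ or $\alpha_0$.
- Locality holds layer by layer on the training data. We do not claim that all these layers can be pruned at once, since errors may be amplified.
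- The argument needs hidden layers as narrow as the output, and outputs of nearly maximal entropy. We make no claim about the teacher-student setting.

### 4.2 Outlook

It would be useful to know the true dependence of $K$ and $\varepsilon$ on $\delta$. Corollary 4 concerns particular solutions, and it remains open whether solutions typical for the Gardner measure have a thicker local region. Whether replica symmetry is broken inside that region is also open.

## References

1. H. Yoshino, *From complex to simple: hierarchical free-energy landscape renormalized in deep neural networks*, SciPost Phys. Core 2, 005 (2020), arXiv:1910.09918.
2. H. Yoshino, *Spatially heterogeneous learning by a deep student machine*, arXiv:2302.07419.
3. E. Gardner, J. Phys. A 21, 257 (1988).
4. T. M. Cover, IEEE Trans. Electron. Comput. 14, 326 (1965).
5. J. H. Kim and J. R. Roche, J. Comput. Syst. Sci. 56, 223 (1998).
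6. M. Talagrand, Random Struct. Algorithms 15, 436 (1999).
7. J. Ding and N. Sun, *Capacity lower bound for the Ising perceptron*, arXiv:1809.07742.
8. B. Huang, *Capacity threshold for the Ising perceptron*, arXiv:2404.18902.
9. T. Shinzato and Y. Kabashima, *Perceptron capacity revisited*, arXiv:0712.4050.
10. E. Friedgut, Combinatorica 18, 27 (1998).
11. T. Austin, *On the failure of concentration for the $\ell_\infty$-ball*, Israel J. Math. 211 (2016).
12. G. J. Mitchison and R. M. Durbin, Biol. Cybern. 60, 345 (1989).
13. W. Maass, Neural Comput. 6, 877 (1994).
14. P. Baldi and R. Vershynin, *The capacity of feedforward neural networks*, arXiv:1901.00434.
15. R. Vershynin, *Memory capacity of neural networks with threshold and ReLU activations*, arXiv:2001.06938.
16. S. Rajput, K. Sreenivasan, D. Papailiopoulos and A. Karbasi, arXiv:2106.07724.
17. D. J. Thouless, P. W. Anderson and R. G. Palmer, Phil. Mag. 35, 593 (1977).
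18. V. Vapnik, *Statistical Learning Theory*, Wiley (1998).
19. K. Marton, IEEE Trans. Inf. Theory 32, 445 (1986).
20. M. Rudelson and R. Vershynin, *Hanson-Wright inequality and sub-gaussian concentration*, arXiv:1306.2872.
21. R. Servedio, Comput. Complexity 16, 180 (2007).
22. T. Tao and V. Vu, Ann. Probab. 38, 2023 (2010).
23. B. Gärtner and E. Welzl, Discrete Comput. Geom. 25, 569 (2001).
24. S. Mendelson, A. Pajor and N. Tomczak-Jaegermann, *Reconstruction and subgaussian operators*, arXiv:math/0506239.
25. S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser (2013).
26. E. Barkai, D. Hansel and I. Kanter, Phys. Rev. Lett. 65, 2312 (1990).
27. P. Erdős, Bull. Amer. Math. Soc. 51, 898 (1945).
28. E. B. Baum, J. Complexity 4, 193 (1988).

## A Rigidity of a single layer

### A.1 Basic strategy

Write $\Delta(x)=N\ln2-H(x)$. Suppose that Theorem 1 fails for some $\delta$. For each $n$ take a counterexample with $\varepsilon=1/n$ and $K=n$. Then $N>n$, since otherwise $A=W$ works. Moreover $\Delta(x)\le\Delta(y)=o(N)$.

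We suppress $n$, pass to subsequences freely, and write $\langle\cdot\rangle=N^{-1}\sum_i$. The notation $\zeta_i=o_P(1)$ means that $\langle\mathbb P(|\zeta_i|>\eta)\rangle\to0$ for every $\eta>0$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

The matrix $W$ may have huge low-rank parts that vanish on the support of $x$, and weights on many scales. We first replace it by a regular matrix acting on a uniform input (A.2 and A.3). We then show that the dense part of this matrix is irrelevant (A.4 and A.5).

Besides the Berry–Esseen theorem we use three standard facts, in which $\tilde x$ is uniform on the cube.

**(T1)** $\mathbb EF(x)\le\Delta(x)+\ln\mathbb Ee^{F(\tilde x)}$ for every $F$. In particular, for every set $E$,
$$\mathbb P(x\in E)\ln\frac1{\mathbb P(\tilde x\in E)}\le\Delta(x)+\ln2 .$$

**(T2)** (Marton [19].) There is a coupling of $x$ and $\tilde x$ with expected Hamming distance at most $\sqrt{N\Delta(x)/2}$. Applied conditionally on a discrete variable $T$, this gives an $\tilde x$ independent of $T$, at expected distance at most $\sqrt{N(\Delta(x)+H(T))/2}$.

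**(T3)** ([20], Corollary 2.4.) If $\Pi$ is an orthogonal projection of rank $k$, then $\mathbb P(\|\Pi\tilde x-v\|<\sqrt k/2)\le2e^{-c_0k}$ for every $v$. Here $c_0>0$ is absolute.

We also need some terminology, all of which refers to sequences indexed by $n$.

- A *uniform copy* of $x$ is a uniform $\tilde x$ with $\mathbb E\|x-\tilde x\|^2=o(N)$. By (T2), both $x$ and $y$ have uniform copies.
- A matrix is *sparse* if it is $K_0$-sparse with $K_0$ independent of $n$. Its entries may be arbitrarily large. A *frame* $(\Omega_i)$ is the family of row supports of a sparse matrix.
- A matrix $U$ is *tame* if its rows have bounded norm and, for each $\eta>0$, there is $\Lambda$ such that eventually $\|U-U'\|_F^2\le\eta N$ for some $U'$ with $\|U'\|\le\Lambda$.
- A *surrogate* is a matrix $\hat W=A+U$, with $A$ sparse and $U$ tame, whose fields $\xi_i=(\hat W\tilde x)_i$ on a uniform copy satisfy $y_i\xi_i=|\xi_i|-o_P(1)$.

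Sparse matrices with bounded entries are tame. Tameness is preserved by sums and by zeroing rows. Changing the uniform copy changes both $(A\tilde x)_i$ and $(U\tilde x)_i$ by $o_P(1)$, so the notion of a surrogate does not depend on the copy. A sum of two surrogates is a surrogate, and their fields satisfy

$$|\xi_i+\xi_i'|=|\xi_i|+|\xi_i'|-o_P(1). \tag{4}$$

Finally, we split each row into a head and a tail, as is usual for a single halfspace [21].

**(S)** *For a surrogate $A+U$ and $\tau>0$, there is a frame containing the support of $A$ such that, eventually, all but $\tau N$ rows satisfy $|U_{ij}|\le\tau$ for all $j\notin\Omega_i$.*

To see this, take $U'$ with $\|U-U'\|_F^2\le\tau^3N/4$ and $\|U'\|\le\Lambda$. Add to the support of $A$ all positions with $|U'_{ij}|>\tau/2$. There are at most $4\Lambda^2/\tau^2$ of these in any row or column, and at most $\tau N$ rows of $U-U'$ have norm above $\tau/2$.

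### A.2 Construction of a surrogate

A *cell* of row $i$ is an assignment $z_i$ of the spins in $\Omega_i$.

**Lemma 5.** *Given a frame and one cell $z_i$ for each row, there are, along a subsequence, a surrogate and a constant $\sigma>0$ such that all but $o(N)$ rows satisfy*

$$\mathbb P\big(|\xi_i|\ge\sigma/2\ \big|\ \tilde x_{\Omega_i}=z_i\big)\ge3/16 .$$

*Proof.* Let $|\Omega_i|\le K_0$, and put $p=2^{-K_0-1}$ and $C_i=\{x_{\Omega_i}=z_i\}$. We may discard $o(N)$ rows and put zeros in the corresponding rows of the surrogate. By comparison with a uniform copy, we may thus assume $\mathbb P(C_i)\ge p$.

Fix an absolute $\eta_0\in(0,1/4]$ with $\mathfrak h(2\eta_0)\le c_0/8$. Rescale each row $W_i$ so that $h_i=W_i\cdot x$ satisfies

$$\mathbb P(|h_i|>1\mid C_i)\le\eta_0\le\mathbb P(|h_i|\ge1\mid C_i). \tag{5}$$

*Step 1: the rows are bounded modulo a small subspace.* Let $E_i={\rm span}\{e_j:j\in\Omega_i\}$. For a set $I$ of rows, let $V(I)$ be the span of all $W_i$ and $E_i$ with $i\in I$. Call $i\in I$ *exposed* if

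$${\rm dist}\big(W_i,\ V(I\setminus\{i\})+E_i\big)>5 .$$

We claim that the number $r$ of exposed rows is $O(\Delta(x)+1)$, uniformly in $I$.

Assume $r\ge1$. Let $X$ count the exposed rows for which $C_i$ occurs, and let $Y$ count those among them with $|h_i|>1$. By (5), the variable $X-Y/(2\eta_0)$ has mean at least $pr/2$, and it never exceeds $r$. Hence the event

$$\mathcal E=\{X\ge pr/4,\ Y\le2\eta_0X\}$$

has probability at least $p/4$.

Now evaluate $\mathcal E$ under the uniform measure. Condition on the spins in $\bigcup_{i\in I}\Omega_i$, which determines the rows counted by $X$. Take $k\ge X/2$ of these rows and delete the conditioned columns. Each row is then at distance more than $5$ from the span of the others. By the negative second moment identity [22], the singular values satisfy

$$\sum_js_j^{-2}=\sum_i{\rm dist}_i^{-2}<k/25 .$$

So $k'>k/2$ of them exceed $5/\sqrt2$. Let $\Pi$ project on the corresponding right singular vectors. If all $k$ fields lie in $[-1,1]$, then $\|\Pi\tilde x-v\|^2\le2k/25<k'/4$, for a vector $v$ fixed by the conditioning. By (T3), this has probability at most $2e^{-c_0X/4}$.

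There are at most $e^{c_0X/8}$ ways to omit up to $2\eta_0X$ rows. So $\mathcal E$ has uniform probability at most $2e^{-c_0pr/32}$, and (T1) proves the claim.

Next we use a sampling argument as in [23]. Choose $t$ with $\Delta(x)+1\ll t\ll N$. A random element of a random set of $t+1$ rows is exposed with probability $o(1)$. Hence for some set $I_0$ of $t$ rows, all but $o(N)$ rows lie within distance $5$ of $V+E_i$, where $V=V(I_0)$ has dimension $o(N)$. Discard the other rows.

*Step 2: the remainder can be made tame.* Let $\Pi$ now project on the eigenvectors of $\mathbb E\,xx^{\sf T}$ with eigenvalue above $2$, and let $k$ be its rank. Gaussian linearization gives $\mathbb Ee^{\|\Pi\tilde x\|^2/4}\le2^{k/2}$. By (T1), $k/2\le\Delta(x)+(k/2)\ln2$, so $k=o(N)$. Add these eigenvectors to $V$ and write

$$W_i=r_i+a_i+u_i,\qquad r_i\in V,\quad a_i\in E_i,\quad u_i\perp V,\quad\|u_i\|\le5 .$$

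Let $s_j$ be the singular values of the matrix $U$ with rows $u_i$. Along a subsequence,

$$m(\Lambda)=\lim N^{-1}\sum_js_j^2\,{\bf 1}\{s_j\le\Lambda\}$$

exists for every integer $\Lambda$. Choose $\Lambda_n\to\infty$ so slowly that the same sum with cutoff $\Lambda_n$ tends to $\sup_\Lambda m(\Lambda)$. At most $25N/\Lambda_n^2$ singular values exceed $\Lambda_n$. Add their right singular vectors to $V$, and move the corresponding components of $u_i$ into $r_i$.

The new $U$ is tame, with $U'$ its spectral truncation at $\Lambda$. The rows of $U-U'$ are orthogonal to $V$, so $\mathbb E\|(U-U')x\|^2\le2\|U-U'\|_F^2$. It follows that $\mathbb E\|U(x-\tilde x)\|^2=o(N)$ for every uniform copy. Let $\hat W$ have rows $a_i+u_i$, and put $g_i=r_i\cdot x$. Then

$$h_i=g_i+\xi_i+o_P(1). \tag{6}$$

*Step 3: the low-rank part does not change the signs.* Fix $\eta>0$, and let $T$ record which of the events $\Gamma_i^\pm=\{\pm g_i>\eta\}$ occur. They are determined by at most $2N$ affine functions on $V$, so Cover's bound gives $H(T)=o(N)$. By (T2), $x$ and $y$ each have a uniform copy independent of $T$.

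The copy of $y$ shows that

$$\langle\mathbb P(\Gamma_i^+,\,y_i=1)\rangle=\tfrac12\langle\mathbb P(\Gamma_i^+)\rangle+o(1).$$

By (6), $y_i=1$ on $\Gamma_i^+\cap\{\xi_i\ge-\eta/2\}$, up to average probability $o(1)$. Since $\xi_i$ is symmetric and independent of $T$, that event has probability

$$\tfrac12\mathbb P(\Gamma_i^+)\big[1+\mathbb P(|\xi_i|\le\eta/2)\big].$$

Subtracting, we find that two nonnegative quantities have a sum tending to zero. Therefore

$$\big\langle\mathbb P(\Gamma_i^+)\,\mathbb P(|\xi_i|\le\eta/2)\big\rangle\to0,\qquad\big\langle\mathbb P(\Gamma_i^+,\,y_i=1,\,\xi_i<-\eta/2)\big\rangle\to0. \tag{7}$$

Outside $\Gamma_i^+$, the event $\{y_i=1,\ \xi_i<-2\eta\}$ has average probability $o(1)$ by (6). The same arguments apply with all signs reversed. As $\eta$ is arbitrary, $\hat W$ is a surrogate.

*Step 4: the surrogate does not vanish on the cells.* Put $\sigma^2=\eta_0p/32$. Let $\mathcal Z$ be the set of retained rows with $\mathbb E[\xi_i^2\mid\tilde x_{\Omega_i}=z_i]<\sigma^2$. For these rows,

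$$\mathbb P(|\xi_i|>1/4\mid\tilde x_{\Omega_i}=z_i)\le\eta_0p/2,$$

and hence $\mathbb P(|\xi_i|\le1/4)\ge p$. The first limit in (7) and its mirror image, with $\eta=1/2$, give $\sum_{i\in\mathcal Z}\mathbb P(|g_i|>1/2)=o(N)$. By (5) and (6),

$$\eta_0p\,|\mathcal Z|\le\sum_{i\in\mathcal Z}\mathbb P(C_i,\,|h_i|\ge1)\le\tfrac12\eta_0p\,|\mathcal Z|+o(N).$$

So $|\mathcal Z|=o(N)$. An affine function $\zeta$ of uniform signs satisfies $\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2$, and the Paley–Zygmund inequality gives the lemma for the remaining rows. ∎

### A.3 Removal of ties

For a surrogate define the mass of ties,

$${\rm tie}(\hat W)=\lim_{\eta\downarrow0}\limsup_n\big\langle\mathbb P(|\xi_i|\le\eta)\big\rangle .$$

**Lemma 6.** *For every $\theta>0$ there is, along a subsequence, a surrogate with ${\rm tie}(\hat W)\le\theta$.*

*Proof.* The zero matrix is a surrogate. It therefore suffices to pass from a surrogate with ${\rm tie}\le\theta$ to one with ${\rm tie}\le7\theta/8$.

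Take the frame of (S) for a small $\tau$, and let $b_i$ be the part of row $i$ outside $\Omega_i$. If $\|b_i\|>\sqrt\tau$ and the row is not exceptional in (S), Berry–Esseen gives $\mathbb P(|\xi_i|\le\tau)\le3\sqrt\tau$. If $\|b_i\|\le\sqrt\tau$, Chebyshev gives $\mathbb P(|b_i\cdot\tilde x|>\tau^{1/4})\le\sqrt\tau$.

Set $\mathcal E_i=\{|\xi_i-b_i\cdot\tilde x|\le2\tau^{1/4}\}$ when $\|b_i\|\le\sqrt\tau$, and $\mathcal E_i=\emptyset$ otherwise. Each $\mathcal E_i$ is a union of cells, and

$$\langle\mathbb P(|\xi_i|\le\tau,\ \mathcal E_i^c)\rangle\le4\sqrt\tau,\qquad\langle\mathbb P(\mathcal E_i)\rangle\le\langle\mathbb P(|\xi_i|\le3\tau^{1/4})\rangle+\sqrt\tau .$$

Apply Lemma 5 a bounded number of times, so that every cell of every row is treated. Add the resulting surrogates to $\hat W$. By (4), the field of the sum is small only when the field of every summand is small. So the sum has

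$${\rm tie}\le4\sqrt\tau+\tfrac{13}{16}\limsup_n\langle\mathbb P(\mathcal E_i)\rangle .$$

This is at most $7\theta/8$ if $\tau$ was chosen small enough. ∎

### A.4 The reaction term

**Lemma 7.** *Let $\hat W=A+U$ be a surrogate. Let $B$, with rows $b_i$, be a tame matrix obtained from $\hat W$ by zeroing entries, and suppose $\max_{i,j}|B_{ij}|\to0$. For all $R,\sigma>0$, the set*

$$G=\{i:\ \|b_i\|\ge\sigma,\ \ \mathbb P(|\xi_i|\le R)\ge\sigma\}$$

*has $o(N)$ elements.*

*Proof.* Otherwise we may decrease $\sigma$ and assume $|G|\ge\sigma N$. Zero the rows of $B$ outside $G$.

*Columns.* Put $\beta_j^2=\sum_iB_{ij}^2$, so that $\sum_j\beta_j^2\ge\sigma^3N$. Approximate $B$ to squared Frobenius error $\sigma^3N/16$ by a matrix of norm at most $\Lambda_0$. The columns with $\beta_j>2\Lambda_0$ then contribute at most $\sigma^3N/4$ to the sum, and so do those with $\beta_j^2<\sigma^3/4$. Hence

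$$\mathcal J=\{j:\ \sigma^3/4\le\beta_j^2\le4\Lambda_0^2\}$$

has at least $c_1N$ elements, for a constant $c_1>0$.

*Smoothing.* Let $i\in G$. The variable $\zeta_i=\xi_i-b_i\cdot\tilde x$ is independent of $b_i\cdot\tilde x$, and it lies in a fixed bounded interval with probability at least $\sigma/2$. By Berry–Esseen, $\xi_i$ is within Kolmogorov distance $o(1)$ of $\zeta_i+\|b_i\|Z$, uniformly in $i$, where $Z$ is an independent standard normal. The latter variable has density at most $1/(2\sigma)$ everywhere, and at least some constant $c_2>0$ on $[-1,1]$.

For $\rho\in(0,1]$, let $\varphi$ be smooth, nondecreasing and equal to ${\rm sgn}$ outside $[-\rho,\rho]$. Put $F_i=\varphi(\xi_i)$ and $\psi_i=\varphi'(\xi_i)$. For fixed $\rho$ and large $n$,

$$\mathbb E\psi_i\ge c_2\quad(i\in G),\qquad\sum_{i\in G}\mathbb E(F_i-y_i)^2\le4\rho N/\sigma+o(N). \tag{8}$$

For $j\in\mathcal J$ define the reaction coefficient $\lambda_j=\sum_iB_{ij}^2\,\mathbb E\psi_i$ and the frequency $t_j=\pi/(2\lambda_j)$. Then $t_j\le t_*:=2\pi/(c_2\sigma^3)$. This bound does not depend on $\rho$.

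*The test function.* Given $\gamma>0$, take $B'$ vanishing on the rows outside $G$, with $\|B-B'\|_F\le\gamma\sqrt N$ and $\|B'\|\le\Lambda(\gamma)$. Define

$$\Phi(v)=\frac1N\sum_{j\in\mathcal J}\cos\big(t_j(B'^{\sf T}v)_j\big).$$

Let $\tilde y$ be a uniform copy of $y$. Since $\cos s\ge e^{-s^2}$ for $|s|\le1$, we eventually have

$$\mathbb E\Phi(\tilde y)\ge\frac1N\sum_{j\in\mathcal J}\prod_i\cos(t_jB_{ij})-t_*\gamma\ge c_3-t_*\gamma,\qquad c_3=c_1e^{-4t_*^2\Lambda_0^2}. \tag{9}$$

The function $\Phi$ depends only on the coordinates in $G$ and is $t_*\Lambda(\gamma)/\sqrt N$-Lipschitz. So (8) gives

$$|\mathbb E\Phi(\tilde y)-\mathbb E\Phi(F)|\le2t_*\Lambda(\gamma)\sqrt{\rho/\sigma}+o(1). \tag{10}$$

*The zero of the characteristic function.* For a function $f$ of $\tilde x$, let $\partial_jf$ be half the difference of its values at $\tilde x_j=1$ and $\tilde x_j=-1$. Put $v_j=(B'^{\sf T}F)_j$. Then $v_j=\bar v_j+\tilde x_j\partial_jv_j$, where neither $\bar v_j$ nor $\partial_jv_j$ depends on $\tilde x_j$. Because $\cos(t_j\lambda_j)=0$,

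$$\mathbb E\cos(t_jv_j)=\mathbb E\big[\cos(t_j\bar v_j)\cos(t_j\partial_jv_j)\big]\le t_*\,\mathbb E|\partial_jv_j-\lambda_j| .$$

We decompose

$$\partial_jv_j-\lambda_j=\sum_i(B'-B)_{ij}\,\partial_jF_i+\sum_iB_{ij}\big(\partial_jF_i-B_{ij}\psi_i\big)+\sum_iB_{ij}^2(\psi_i-\mathbb E\psi_i),$$

and bound the sum over $j$ of the expected modulus of each term.

*First term.* The function $F_i$ is monotone in each spin, so $\mathbb E|\partial_jF_i|=|\mathbb E\,\tilde x_jF_i|$. By Bessel's inequality, the squares of these numbers sum over $j$ to at most $1$. Cauchy–Schwarz then bounds the total by $\gamma N$, independently of $\rho$.

*Second term.* Where $B_{ij}\ne0$ we have $\hat W_{ij}=B_{ij}$. Taylor's formula bounds the total by $O(\sum_{i,j}|B_{ij}|^3)=o(N)$, for fixed $\varphi$.

*Third term.* Suppose first that $\|U\|$ is bounded. At each point of the cube, the matrix $(\partial_j\psi_i)$ is a sum of three matrices: $(\varphi''(\xi_i)U_{ij})$, a matrix with entries $O(U_{ij}^2)$, and a sparse matrix with bounded entries. All three have bounded operator norm, the last two because their absolute row and column sums are bounded. The Poincaré inequality ${\rm Var}f\le\sum_j\mathbb E(\partial_jf)^2$ now gives

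$$\sum_j{\rm Var}\Big(\sum_iB_{ij}^2\psi_i\Big)=O\Big(\sum_{i,j}B_{ij}^4\Big)=o(N).$$

By Cauchy–Schwarz the total is $o(N)$. For general tame $U$, replace $U$ inside $\psi_i$ by an approximant $U'$ of bounded norm. The rows of $B$ are bounded, so this changes the total by $O(\sqrt N\,\|U-U'\|_F)$. For fixed $\varphi$ this is an arbitrarily small multiple of $N$, and the total is again $o(N)$.

We conclude that $\mathbb E\Phi(F)\le t_*\gamma+o(1)$. Together with (9) and (10), this gives

$$c_3\le2t_*\gamma+2t_*\Lambda(\gamma)\sqrt{\rho/\sigma}.$$

Choosing first $\gamma$ and then $\rho$ small yields a contradiction. ∎

### A.5 Proof of Theorem 1

By Lemma 6, there are a surrogate $\hat W$ and $\eta>0$ with $\limsup\langle\mathbb P(|\xi_i|\le\eta)\rangle\le\delta/3$.

Apply (S) with $\tau=1/k$ for $k=1,2,\dots$, taking unions so that the frames increase. Let $B^k$ be $\hat W$ with the entries in the $k$-th frame zeroed. Then $B^k$ is tame and $A^k=\hat W-B^k$ is sparse. Along a subsequence $\|B^k\|_F^2/N\to\mu_k$ for every $k$, and $\mu_k$ decreases to some $\mu$.

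Let $k_n\to\infty$ slowly, and let $B$ be $B^{k_n}$ with its at most $N/k_n$ exceptional rows zeroed. Then

$$\max_{i,j}|B_{ij}|\to0,\qquad\|B^k-B\|_F^2/N\to\mu_k-\mu\quad\text{for each }k .$$

In particular $B$ is tame, and Lemma 7 applies. Let $C$ bound the norms of the rows $b_i$. For $i\notin G$, distinguishing $|\xi_i|>R$ from $|\xi_i|\le R$ gives

$$\mathbb P\big(|\xi_i|>\eta,\ |b_i\cdot\tilde x|\ge|\xi_i|/2\big)\le4C^2/R^2+\max(\sigma,4\sigma^2/\eta^2).$$

As $R$ and $\sigma$ are arbitrary, the average of the left side tends to zero.

Fix $k$ with $4(\mu_k-\mu)/\eta^2\le\delta/3$. Except with average probability $2\delta/3+o(1)$, we have simultaneously

$$y_i\xi_i>\eta,\qquad|b_i\cdot\tilde x|<|\xi_i|/2,\qquad|((B^k-B)\tilde x)_i|\le\eta/2 .$$

These inequalities imply $y_i(A^k\tilde x)_i>0$. Since $A^k$ is sparse, $(A^k\tilde x)_i=(A^kx)_i$ except with average probability $o(1)$. For large $n$, the matrix $A^k$ is therefore $n$-sparse and has error below $\delta$. This contradicts the choice of the counterexamples. ∎

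## B Construction of solutions

### B.1 Storing one column

We use the neighborliness of random polytopes. The following statement is Theorem B of [24], combined with the dual criterion for uniqueness of $\ell_1$ minimizers ([25], Chapter 4).

**(N)** *There is an absolute $c>0$ with the following property. Let $\beta\ge2$, let $n$ be large, and let $x^\mu$ be $m\le\beta n$ independent uniform points of $\{\pm1\}^n$. With probability at least $1-e^{-cn}$, for every set $T$ of at most $cn/\ln\beta$ indices and all signs $\sigma_\mu$, some vector $h$ satisfies $h\cdot x^\mu=\sigma_\mu$ on $T$ and $|h\cdot x^\mu|<1$ off $T$.*

In particular, the indicator of each such $T$ is an affine halfspace on the data.

We also need a parity machine working at the counting bound of [12], as predicted by the replica method for tree machines [26]. This lemma is only a tool here, and we include a proof of the form we use.

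**Lemma 8.** *Let $\varepsilon>0$ and $\beta\ge\beta_0(\varepsilon)$. Take $m\le\beta n$ independent uniform points of $\{\pm1\}^n$ with independent uniform binary labels. With probability $1-e^{-\Omega(n)}$, the labels are given by the parity of at most $(1+\varepsilon)\beta/\log_2\beta$ affine halfspaces.*

*Proof.* We may take $m=\lfloor\beta n\rfloor$. Choose $\theta\in(0,1)$ with $(1-\theta)^3(1+\varepsilon/2)>1$, and put

$$k=\lceil(1+\varepsilon/2)\beta/\log_2\beta\rceil,\qquad Q=\lfloor\beta^{1-\theta}\rfloor,\qquad R=\beta^{\theta/4}.$$

Let $Y$ be the power of two in $[4RQ\sqrt n,\,8RQ\sqrt n)$. Reserve $k\log_2Y$ coordinates. By binary expansion, they give independent linear forms $\omega_1,\dots,\omega_k$, each uniform on the $Y$ points of $\mathbb Z+\frac12$ in $(-Y/2,Y/2)$. Let $x'$ denote the remaining $n'=n-o(n)$ coordinates. For $w_1,\dots,w_k\in\{1,\dots,Q\}^{n'}$ set

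$$f_w(x)=\prod_{a=1}^k{\rm sgn}(w_a\cdot x'+\omega_a).$$

Draw $w$ and $w'$ independently and uniformly. Call unit $a$ *far* if $w_a$ and $w_a'$ differ in at least $\theta n$ places. For large $\beta$ and $n$, the probability of fewer than $\theta k$ far units is at most

$$2^k\big(2^nQ^{-(n'-\theta n)}\big)^{(1-\theta)k}\le2^{-m}.$$

Now fix $w,w'$ with at least $\theta k$ far units. Call a far unit *good* for $x'$ if

$$|w_a\cdot x'|\le RQ\sqrt n,\qquad|w_a'\cdot x'|\le RQ\sqrt n,\qquad|(w_a-w_a')\cdot x'|\ge\sqrt n/R .$$

Erdős's bound [27] says that a Rademacher sum with $s$ coefficients of modulus at least one lies in a given open interval of length two with probability at most $s^{-1/2}$. With Chebyshev's inequality, it shows that a far unit fails to be good with probability $O_\theta(1/R)$. By Markov's inequality, at least $\theta k/2$ units are good, except with probability $O_\theta(1/R)$.

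Given $x'$, the units of $w$ and $w'$ disagree independently, with some probabilities $\pi_a$. For a good unit, $\pi_a=|(w_a-w_a')\cdot x'|/Y\in[1/(8R^2Q),\,1/2]$. Hence

$$\mathbb E_x[f_wf_{w'}]=\mathbb E\prod_a(1-2\pi_a)\le O_\theta(1/R)+e^{-\theta k/(8R^2Q)}\le\gamma:=C_\theta\,\beta^{-\theta/4}.$$

The probability that $f_w=f_{w'}$ on all $m$ points, averaged over the points, is thus at most $2^{1-m}e^{\gamma m}$. With probability at least $1-2e^{-\gamma m}$ over the points, it is at most $2^{-m}e^{2\gamma m}$. In that case the label vectors realized by the functions $f_w$ have density at least $e^{-2\gamma m}$ in $\{\pm1\}^m$.

By (T2), two sets of at least this density are within Hamming distance $2\sqrt\gamma\,m$ of each other. So, except with probability $e^{-2\gamma m}$, some $f_w$ makes at most $2\sqrt\gamma\,m$ errors on the random labels. By (N), these errors are corrected by $O(\sqrt\gamma\,\beta\ln\beta)=o(\beta/\ln\beta)$ further halfspaces. ∎

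### B.2 Proof of Theorem 3(b)

Almost every perceptron must store new information in almost every layer, while the network also carries the outputs already computed. We let each perceptron work on a small group of patterns and copy its state on all the others. The use of address bits is related to the multiplexing of [14].

Choose powers of two $G\asymp\ln^3\alpha$ and $D\asymp\ln^4\alpha$, and put $q=\log_2(GD)$. The network computes an odd function. We may therefore multiply each input/output pair by a sign, so that output spin $1$ equals $+1$ on all patterns. The other entries remain independent and uniform.

Output spins $2,\dots,q+1$ define an *address* $(g,d)\in[G]\times[D]$ for each pattern. The patterns with a given $g$ form a *group*.

**Addresses.** The first two layers compute output spins $1,\dots,q+1$, by a variant of Baum's construction [28]. Apply (N) to the first $\lfloor\kappa N\rfloor$ input spins, and split the patterns into a number of admissible sets $T$ that is bounded in $N$. For $\lambda$ slightly above $1$, the expression

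$${\rm sgn}(\lambda h\cdot x+x_1)+{\rm sgn}(\lambda h\cdot x-x_1)$$

equals $2\sigma_\mu$ on $T$ and $0$ off $T$. Summing over $T$ and taking the sign produces any prescribed column.

This uses a number of neurons bounded in $N$. The rest of the first $\lfloor\kappa N\rfloor$ neurons copy their inputs, and we call them *feature neurons*. All other neurons copy $x_1$. From now on neurons $1,\dots,q+1$ keep their states, and neuron $1$ supplies thresholds.

**Conditional updates.** Write $s_i\in\{0,1\}$ for the state of neuron $i$. Let $\Gamma$ be a condition that prescribes some address bits, and let $\nu$ be the number of prescribed bits that are violated. Let $\ell$ be an affine function with $0<|\ell|<1$ on the cube. Every halfspace can be written as $\{\ell>0\}$ in this way. The field $(q+1)s_i-\nu+\ell$ never vanishes, and it implements

$$s_i\leftarrow s_i\vee\big(\Gamma\wedge[\ell>0]\big).$$

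By complementation, one perceptron can also erase $s_i$ on $\Gamma$ and keep it elsewhere. All neurons can perform such updates in the same layer, each with its own $\Gamma$ and $\ell$. Neurons that are not mentioned copy their states.

**Writing.** Divide neurons $q+2,\dots,N$ into $G$ nearly equal blocks $\mathcal B_1,\dots,\mathcal B_G$. For the patterns of group $g$, block $\mathcal B_g$ is scratch space. For each $g$ fix $n=\lfloor(\kappa-2/G)N\rfloor$ feature neurons outside $\mathcal B_g$. With high probability each address is shared by at most $\beta n$ patterns, where

$$\beta=\frac{\alpha}{(\kappa-3/G)\,GD}.$$

Put $p=\lfloor(1+\varepsilon/2)\beta/\log_2\beta\rfloor$ and $r=\lceil\log_2(p+1)\rceil$. Divide each block into registers of $p+r$ neurons.

In one *round*, each register of $\mathcal B_g$ is assigned a different output column outside $\mathcal B_g$ that has not yet been written for group $g$, as long as such columns remain. The round has four stages.

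1. Erase $\mathcal B_g$ on group $g$, for all $g$ at once. This takes one layer.
2. For $d=1,\dots,D$ in turn, the first $p$ neurons of every register of $\mathcal B_g$ evaluate halfspaces of the $n$ features, conditionally on address $(g,d)$. They are chosen by Lemma 8, with $\varepsilon/2$, so that their parity is the assigned output bit. This takes $D$ layers.
3. On group $g$, the last $r$ neurons of each register compute the binary digits of the sum of its first $p$ neurons, from the most significant digit down. Each digit is a threshold function of the sum and the earlier digits, and the last one is the parity. This takes $r$ layers.
4. For $g=1,\dots,G$ in turn, erase the assigned columns on group $g$ and copy the parities into them. This takes $2G$ layers.

Updates made for one group do not affect the patterns of another. For large $N$, at most $G(p+r)$ rounds write all columns outside $\mathcal B_g$, for every group $g$.

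It remains to justify the use of Lemma 8. Condition on the addresses and fix the schedule in advance. If the earlier rounds succeeded, each feature neuron of group $g$ holds either its input column or an output column written earlier. These columns are independent, uniform, and independent of the columns now being written. There are $O(N)$ applications of the lemma, so all of them succeed with probability tending to one.

**Overwriting the scratch space.** Erase $\mathcal B_g$ on group $g$. Apply (N) to the patterns of this group, using the columns of the other blocks as coordinates. These columns now hold their final uniform values.

For $i\in\mathcal B_g$, split the patterns of group $g$ whose $i$-th output is $+1$ into $O(\alpha\ln\alpha/G)$ admissible sets. Switch on one set per layer by a conditional update. All neurons do this in parallel, and afterwards the state is ${\bf S}_L$.

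As $\alpha\to\infty$ we have $\log_2\beta\sim\log_2\alpha$, $r=o(p)$ and $r+G=o(D)$. The total depth is therefore

$$2+G(p+r)(1+D+r+2G)+O\Big(\frac{\alpha\ln\alpha}G\Big)=\Big(1+\frac\varepsilon2+o(1)\Big)\frac\alpha{\kappa\log_2\alpha}.$$

For large $\alpha$ this is at most $L$, and identity layers fill the remaining depth. ∎
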